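\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathcal{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\tr}{tr}

\title{Sharp Isocapacitary Inequalities for Dirichlet Forms\\ with a Spectral Doubling Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the loss in the higher-order isocapacitary and Cheeger inequalities is controlled by the growth of the spectrum across a single scale. Let $\mu_1\ge\mu_2\ge\cdots$ be the Mercer eigenvalues of a Markov kernel, or the reciprocal eigenvalues of any Dirichlet form on a probability space. If $\mu_{m+1}\le\theta\mu_k$ with $\theta<1/2$, then there are $(1-2\theta-\delta)k$ disjoint capacitors whose ratio of measure to capacity is at least $c_\delta\mu_k/\log(2m/k)$. Both the logarithm and the threshold $1/2$ are sharp. If $\mu_{k+1}/\mu_k$ is below an absolute constant, there are $k$ such capacitors with constant loss, and the leading eigenspace is close to a span of indicators, uniformly in $k$. It follows that the eigenvalue count and the capacitor count agree up to constants as soon as either is doubling. For Markov kernels with doubling exponent below one and source classes embedded in $L^\infty$, this determines the minimax regression rate from capacities, and kernel ridge regression attains it.
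\end{abstract}

\section{Introduction}

Suppose that $n$ independent pairs $(X_i,Y_i)$ are drawn from the model
\[
Y=f^*(X)+\xi,\qquad X\sim\nu,
\]
and that $f^*$ is estimated in a reproducing kernel Hilbert space $\HK$ by
\begin{equation}\label{eq:krr}
\hat f_\lambda=\arg\min_{f\in\HK}\ \frac1n\sum_{i=1}^n(Y_i-f(X_i))^2+\lambda\|f\|_K^2 .
\end{equation}
The risk of $\hat f_\lambda$ depends on the Mercer eigenvalues $\mu_1\ge\mu_2\ge\cdots$ of $K$ in $L^2(\nu)$, whose decay is a hypothesis in the standard analyses \cite{CD,FS,ZLL}. Talwai and Simchi-Levi \cite{TS} proposed to derive this decay from the way $K$ and $\nu$ interact on small sets. When the kernel norm is a Dirichlet form, they measure the interaction by the ratio $\nu(E)/\capa(E,F)$ of a capacitor $E\subset F$.

One direction of this program is elementary: $k$ disjoint capacitors with ratio at least $2\lambda$ force $\mu_k\ge\lambda$. Upper bounds on the risk need the converse. In \cite{TS} the upper estimate on $\mu_k$ comes from an assumed embedding and an assumed growth rate of the eigenfunctions, and it loses an $\epsilon$ in the exponent. Without such assumptions, the converse is the higher-order Cheeger inequality of Lee, Oveis Gharan and Trevisan \cite{LOT}. It gives $k/2$ disjoint capacitors with ratio of order $\mu_k/\log k$, and the logarithm cannot be removed in general.

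In this paper we replace $\log k$ by the logarithm of the factor by which the spectrum grows across one scale. Let $N(\lambda)$ count the eigenvalues $\mu_j\ge\lambda$, and let $\Pi(\lambda)$ be the largest number of disjoint capacitors with ratio at least $\lambda$. For every Dirichlet form, whenever $1\le N(\lambda)\le N(\lambda/4)<\infty$,
\begin{equation}\label{eq:intro}
\Pi(2\lambda)\ \le\ N(\lambda)\ \le\ 4\,\Pi\left(\frac{c\,\lambda}{\log\big(2N(\lambda/4)/N(\lambda)\big)}\right),
\end{equation}
where $c>0$ is absolute. No metric, locality, curvature bound or information on the eigenfunctions is used, and the spectrum below $\lambda/4$ is unrestricted. The factor $4$ in $N(\lambda/4)$ can be lowered to any number greater than $2$ at the cost of other constants, but not to $2$. At a sufficiently large constant spectral gap we recover one capacitor for every eigenvalue above the gap.

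Capacities therefore determine the Mercer spectrum up to constants whenever the capacitor count is doubling, and this yields minimax rates with no $\epsilon$ and no logarithm. The inequalities are new for finite graphs as well. There they replace the gap $C(\log k)^2$ required in \cite[Theorem 1.3]{LOT} by the number $5$. All our results need the Markov property, so they do not cover the smooth radial kernels that \cite{TS} treats by Fourier methods.

\section{Preliminaries}

Throughout, $(\X,\nu)$ is a probability space.

\subsection{Hilbert Scales}

Let $K$ be a bounded measurable kernel whose space $\HK$ is separable and dense in $L^2(\nu)$. Its Mercer operator $T_\nu$ has an orthonormal eigenbasis $(e_j)$ with eigenvalues $\mu_j>0$. For an index function $\phi$, the Hilbert scale $\mathcal H^\phi$ is defined by the norm
\[
\|f\|_\phi^2=\sum_j\frac{\langle f,e_j\rangle^2}{\phi(\mu_j)} .
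\]
The choice $\phi(t)=t$ gives the closed form
\begin{equation}\label{eq:kernelform}
\E(f)=\min\{\|g\|_K^2:\ g\in\HK,\ g=f\ \ \nu\text{-a.e.}\},
\end{equation}
whose generator is $T_\nu^{-1}$.

\subsection{Approximation Widths}

More generally, let $\E$ be a closed, densely defined, nonnegative quadratic form on $L^2(\nu)$, with domain $\mathcal F$ and generator $L$. Its squared Bernstein widths and their counting function are
\[
\mu_j=\sup_{W\subset\mathcal F,\ \dim W=j}\ \inf_{0\ne f\in W}\frac{\|f\|^2}{\E(f)}\in[0,\infty],\qquad N(\lambda)=\#\{j:\mu_j\ge\lambda\}.
\]
We put $\mu_j=0$ if $j>\dim L^2(\nu)$. Thus $1/\mu_j$ is the $j$th min--max value of $L$, and for \eqref{eq:kernelform} the $\mu_j$ are the Mercer eigenvalues. We do not assume that the spectrum is discrete.

\subsection{Potential Theory}

The form $\E$ is a \emph{Dirichlet form} if $\bar f=(0\vee f)\wedge1$ lies in $\mathcal F$ and satisfies $\E(\bar f)\le\E(f)$ for every $f\in\mathcal F$. The same then holds for $\psi\circ f$ whenever $\psi$ is $1$-Lipschitz and $\psi(0)=0$. For $\tau>0$ put
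\[
P_\tau=(I+\tau L)^{-1},\qquad D_\tau(f)=\langle f,(I-P_\tau)f\rangle .
\]
For a Dirichlet form, $0\le f\le1$ implies $0\le P_\tau f\le1$, and $\tau^{-1}D_\tau(f)\to\E(f)$ as $\tau\to0$ \cite[Sections 1.3--1.4]{FOT}. For \eqref{eq:kernelform}, $P_\tau=T_\nu(T_\nu+\tau)^{-1}$ is the population ridge filter.

We call $K$ a \emph{Markov kernel} if $\bar f\in\HK$ and $\|\bar f\|_K\le\|f\|_K$ for all $f\in\HK$. In that case \eqref{eq:kernelform} is a Dirichlet form. Examples are $\min(x,y)$ and $e^{-|x-y|}$ on $(0,1]$, regularized Laplacian kernels on graphs, and Green kernels of resistance forms on fractals \cite{Kig}.

\begin{definition}
A \emph{capacitor} is a pair of measurable sets $E\subset F$ with $\nu(E)>0$. Its capacity is
\[
\capa(E,F)=\inf\{\E(h):\ h=1\text{ a.e. on }E,\ h=0\text{ a.e. off }F\},
\]
and its \emph{level} is $\nu(E)/\capa(E,F)$. Capacitors are \emph{disjoint} if their sets $F$ are. We write $\Pi(\lambda)$ for the supremum of the number of disjoint capacitors of level at least $\lambda$.
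\end{definition}

For a Markov kernel one may require the conditions on $h$ at every point, which makes the capacity independent of $\nu$, as in \cite{TS}. Our results hold with either definition (Remark \ref{rem:pointwise}). The proofs pass through the following finite objects.

\begin{definition}
A \emph{network} is a finite set $V$ with a positive measure $\nu$, symmetric weights $w\ge0$ and killing weights $\kappa\ge0$ such that $\kappa(x)+\sum_yw(x,y)\le\nu(x)$. Its energy and boundary functions are
\[
D(f)=\frac12\sum_{x,y}w(x,y)|f(x)-f(y)|^2+\sum_x\kappa(x)|f(x)|^2,\qquad \partial A=D(\one_A).
\]
Here $f$ may be vector-valued.
\end{definition}

\begin{remark}[Notation]
We write $w(A,B)=\sum_{x\in A,y\in B}w(x,y)$. The letters $c$ and $C$ denote positive absolute constants. The relations $\preceq$ and $\asymp$ hold as $\lambda\to0$ or $n\to\infty$, up to constants independent of $\lambda$ and $n$. A nonincreasing function $\Psi:(0,\lambda_0]\to[1,\infty)$ is \emph{doubling with exponent $p$} if $\Psi(\lambda/2)\le2^p\Psi(\lambda)$ for all $\lambda\le\lambda_0$.
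\end{remark}

\subsection{Assumptions}

\begin{assumption}\label{as:dir}
$\E$ is a Dirichlet form on $L^2(\nu)$.
\end{assumption}

\begin{assumption}\label{as:scale}
The integers $1\le k\le m$ and the numbers $\lambda\in(0,\infty)$ and $\theta\in[0,\frac12)$ satisfy $\mu_k\ge\lambda$ and $\mu_{m+1}\le\theta\lambda$.
\end{assumption}

\begin{assumption}\label{as:kernel}
$\E$ is the form \eqref{eq:kernelform} of a bounded measurable Markov kernel, with $\HK$ separable and dense in $L^2(\nu)$.
\end{assumption}

\begin{assumption}\label{as:source}
The function $\phi$ is positive on $(0,\infty)$, $\phi(0+)=0$, and both $\phi(t)$ and $t/\phi(t)$ are nondecreasing. The space $\mathcal H^\phi$ embeds continuously in $L^\infty(\nu)$.
\end{assumption}

\begin{assumption}\label{as:noise}
$\|f^*\|_\phi\le1$, $\mathbb E[\xi\mid X]=0$ and $\mathbb E[\xi^2\mid X]\le\sigma^2$, where $\sigma>0$.
\end{assumption}

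Assumptions \ref{as:kernel}--\ref{as:noise} are used only for the learning rates, and they allow $f^*\notin\HK$. Assumption \ref{as:scale} is a doubling condition at one scale: it holds with $k=N(\lambda)$ and $m=N(\theta\lambda)$ whenever these are positive and finite. If $\mu_j\asymp j^{-1/p}$, then $m/k$ stays bounded for each fixed $\theta>0$. The next example limits what can follow from this assumption.

\begin{lemma}\label{lem:example}
For all $d\ge3$ and $r\ge1$ there is a Dirichlet form on a finite set such that, with $k=r(d+1)$ and $m=k+r\binom d2$,
\[
\mu_k=1,\qquad \mu_{k+1}=\tfrac12,\qquad \mu_{m+1}=\tfrac13,\qquad \tfrac d2\le\tfrac mk\le d .
\]
For every $\eps>1/d$, any family of at least $\eps k$ disjoint capacitors contains one of level at most $2/\log(\eps d)$.
\end{lemma}

At $\theta=1/3$, then, a loss of order $\log(m/k)$ is unavoidable if a fixed fraction of $k$ is to be recovered. At $\theta=1/2$ the loss is unbounded even when $m=k$.

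\subsubsection{Related Work}

Maz'ya \cite{Maz} characterized the first eigenvalue by capacities. Grigor'yan, Netrusov and Yau \cite{GNY} used disjoint capacitors to bound higher eigenvalues from one side, and \cite{TS} applies their method to the Mercer spectrum. Two-sided results without a logarithm are known in particular geometries, for instance for Sobolev spaces with a measure \cite{BS,KN} and for graphs excluding a fixed minor \cite{LOT}.

For general graphs, the converse is due to Lee, Oveis Gharan and Trevisan \cite{LOT} and to Louis, Raghavendra, Tetali and Vempala \cite{LRTV}. Miclo \cite{Mic} carried it to general Markov operators, and Hua, M\"unch and Wang \cite{HMW} stated it in terms of capacities. See Li \cite{Li} for a recent sharp form. Any such unconditional inequality must lose a factor growing with $k$.

The closest earlier result is \cite[Theorem 1.3]{LOT}. For a finite weighted graph without isolated vertices, let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of the normalized Laplacian. Let $\rho(k)$ be the least $\rho$ for which there are $k$ disjoint nonempty sets, each with cut weight at most $\rho$ times its volume. That theorem states
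\begin{equation}\label{eq:lot}
\lambda_{4k}\ge C(\log k)^2\lambda_{2k}\quad\Longrightarrow\quad\rho(k)\le C\sqrt{\lambda_{2k}} .
\end{equation}
For large $k$, its hypothesis excludes every spectrum obeying a Weyl law.

The link between spectral gaps and metastable sets goes back at least to Davies \cite{Dav}. Structure theorems for spectral clustering, such as \cite{PSZ}, assume a gap between $\lambda_{k+1}$ and $\rho(k)$, and so presuppose a good partition. Kun \cite{Kun} showed that bounded-degree graphs with a spectral gap property become disjoint unions of expanders once a small fraction of the edges is changed.

Our proofs use several known ideas: the radial spectral embedding and Gaussian dimension reduction of \cite{LOT}, the trace argument and greedy removal of Arora, Barak and Steurer \cite{ABS}, and correlated sampling \cite{KT,Hol}. The proof of Theorem \ref{thm:gap} adapts Kun's method of improving a set by the Markov operator and choosing a smallest set.

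\subsection{Results}

We begin with the main inequality.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:dir} and \ref{as:scale}, for every $\delta\in(0,1)$,
\[
\Pi\left(\frac{c\,\delta^3\lambda}{\log\big(2m/(\delta k)\big)}\right)\ \ge\ (1-2\theta-\delta)\,k .
\]
\end{theorem}

Taking $\theta=\delta=1/4$ gives the right half of \eqref{eq:intro}; the left half is Lemma \ref{lem:easy}. By Lemma \ref{lem:example}, neither the order $\log(m/k)$ nor the restriction $\theta<1/2$ can be improved.

The new step is to examine the \emph{products} of the first $k$ eigenfunctions. After normalization, their total energy is at most twice that of the eigenfunctions. So although there are about $k^2$ products, all but a fraction $2\theta$ of their mass lies in a space of dimension $m$. Their Gram kernel is pointwise nonnegative, and it therefore supplies starting distributions from which a random walk spreads slowly. These let us cut the space into pieces that each carry only $O_\delta(m/k)$ of the $k$ dimensions. Dimension reduction inside a piece then costs $\log(m/k)$.

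When $m=k$ and $\theta$ is a small constant, no fraction of $k$ has to be given up.

\begin{theorem}\label{thm:gap}
There is an absolute constant $C$ with the following property. Suppose Assumption \ref{as:dir} holds and $\mu_k\ge\lambda\ge C\mu_{k+1}$ for some $\lambda\in(0,\infty)$. Then
\[
\Pi(\lambda/C)\ge k .
\]
Moreover, there are disjoint sets $B_1,\dots,B_k$ of positive measure such that the orthogonal projections onto $\operatorname{span}(\one_{B_1},\dots,\one_{B_k})$ and onto the first $k$ eigenfunctions differ in operator norm by at most $C\sqrt{\mu_{k+1}/\lambda}$.
\end{theorem}

A fixed ratio between consecutive eigenvalues thus forces cluster structure, however many clusters there are. On graphs the two theorems take the following form.

\begin{corollary}\label{cor:cheeger}
Consider a finite weighted graph with $v$ vertices, none isolated, and put $\lambda_{v+1}=\infty$.
\begin{enumerate}
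\item[(a)] If $2k\le m\le v$ and $\lambda_{m+1}\ge5\lambda_{2k}$, then $\rho(k)\le C\sqrt{\lambda_{2k}\log(m/k)}$.
\item[(b)] If $k\le v$ and $\lambda_{k+1}\ge C\lambda_k$, then $\rho(k)\le C\sqrt{\lambda_k}$.
\end{enumerate}
\end{corollary}

The case $m=4k-1$ of (a) is \eqref{eq:lot} with $5$ in place of $C(\log k)^2$. The case $m=v$ needs no hypothesis on the spectrum.

To infer an unknown spectrum, one wants a hypothesis on the capacitors alone. The doubling condition can be moved to that side.

\begin{corollary}\label{cor:spectrum}
Suppose Assumption \ref{as:dir} holds and $\Psi$ is doubling. Then
\[
N\preceq\Psi\iff\Pi\preceq\Psi,\qquad\qquad N\asymp\Psi\iff\Pi\asymp\Psi .
\]
In particular, for every $p>0$, $\mu_j\asymp j^{-1/p}$ as $j\to\infty$ if and only if $\Pi(\lambda)\asymp\lambda^{-p}$.
\end{corollary}

Finally we return to regression.

\begin{corollary}\label{cor:rates}
Suppose Assumptions \ref{as:kernel} and \ref{as:source} hold, and $\Pi\asymp\Psi$, where $\Psi$ is doubling with exponent $p<1$. Let $\lambda(n)=\inf\{\lambda:\Psi(\lambda)\le n\phi(\lambda)\}$. Then
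\[
\inf_{\hat f}\ \sup\ \mathbb E\|\hat f-f^*\|^2\ \asymp\ \sup\ \mathbb E\|\hat f_{\lambda(n)}-f^*\|^2\ \asymp\ \phi(\lambda(n)).
\]
The infimum is over all estimators, and the suprema are over all laws with marginal $\nu$ that satisfy Assumption \ref{as:noise}.
\end{corollary}

For $\Psi(\lambda)=\lambda^{-p}$ and $\phi(t)=t^\beta$ the rate is $n^{-\beta/(\beta+p)}$. The statistical part of the proof uses standard tools. The new content is that the hypothesis on $\Pi$ suffices.

\section{Conclusion}

For any Dirichlet form, the discrepancy between eigenvalues and disjoint capacitors is at most logarithmic in the growth of the spectrum across one scale, and this order is sharp. Under doubling it is a constant, so the capacitary description of the Mercer spectrum sought in \cite{TS} holds for Markov kernels without geometric assumptions. Two quantitative questions remain. We do not know whether the fraction $1-2\theta$ in Theorem \ref{thm:main} is optimal for $0<\theta<1/2$. Also, our proof of Theorem \ref{thm:gap} needs a very large constant gap, whereas Lemma \ref{lem:example} shows only that the gap must exceed $2$.

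\appendix

\section{Proof of Lemma \ref{lem:example}}

Take $r$ disjoint copies of the cube $\{-1,1\}^d$ with the uniform probability measure. On each copy let $L$ multiply the Walsh functions of degree $j$ by $j$. This is the generator of a Dirichlet form, and the width $1/j$ has multiplicity $r\binom dj$. The stated values of $\mu_k$, $\mu_{k+1}$ and $\mu_{m+1}$ follow, and $m/k=(d^2+d+2)/(2d+2)$.

On one cube, Gross's inequality \cite{Gross} reads $\operatorname{Ent}(h^2)\le2\langle h,Lh\rangle$. If $h$ is supported on a fraction at most $\alpha$ of the cube, Jensen's inequality gives $\operatorname{Ent}(h^2)\ge\|h\|^2\log(1/\alpha)$.

Among $\eps k$ disjoint capacitors, one has $\nu(F)\le1/(\eps k)$. This $F$ occupies a fraction at most $r/(\eps k)\le1/(\eps d)$ of each cube. Summing over the cubes, every admissible $h$ satisfies $\E(h)\ge\frac12\log(\eps d)\,\nu(E)$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

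Fix the parameters
\[
\eps=\frac\delta{1500},\qquad M=\frac{32m}{\eps^2k},\qquad \gamma=\frac{\eps^3}{64\log(M/\eps^2)},\qquad \tau=\gamma\lambda,\qquad \theta'=\theta+\gamma .
\]
Let $(V,\nu,w,\kappa)$ be the network given by Lemma \ref{lem:disc}. Its eigenvalues satisfy $\gamma_k\le\gamma$, and $\gamma_j\ge\gamma/\theta'$ for $j>m$. By Lemma \ref{lem:lift}, it suffices to find $(1-2\theta-\delta)k$ disjoint nonempty sets $A\subset V$ with $\partial A\le\nu(A)/8$. Indeed, these give capacitors of level at least $\tau/4\ge c\delta^3\lambda/\log(2m/(\delta k))$.

Let $\Phi:V\to\mathbb R^k$ have the first $k$ orthonormal eigenvectors as its coordinates, so that $D(\Phi)\le\gamma k$. On $V_0=\{\Phi\ne0\}$ define
\[
u=\frac\Phi{|\Phi|},\qquad \pi(x)=|\Phi(x)|^2\nu(x),\qquad q(x,y)=w(x,y)\min\{|\Phi(x)|^2,|\Phi(y)|^2\}.
\]
We refer to $\pi$ as mass. Clearly $\sum_yq(x,y)\le\pi(x)$. Orthonormality gives
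\begin{equation}\label{eq:iso}
\pi(V_0)=k,\qquad \sum_{y\in V_0}\langle u(x),u(y)\rangle^2\pi(y)=1\quad(x\in V_0).
\end{equation}
For unit vectors $e,e'$ and $s,s'\ge0$,
\begin{equation}\label{eq:polar}
|se-s'e'|^2=(s-s')^2+ss'|e-e'|^2,\qquad |e\otimes e-e'\otimes e'|^2=2\big(1-\langle e,e'\rangle^2\big)\le2|e-e'|^2 .
\end{equation}
The first identity yields
\begin{equation}\label{eq:angular}
\frac12\sum_{x,y\in V_0}q(x,y)|u(x)-u(y)|^2\le D(\Phi)\le\gamma k .
\end{equation}

\begin{lemma}\label{lem:square}
There is a subspace $\mathcal W\subset\mathbb R^k\otimes\mathbb R^k$ of dimension at most $m$ such that
\[
\sum_{x\in V_0}\pi(x)\operatorname{dist}\big(u(x)\otimes u(x),\mathcal W\big)^2\le2\theta'k .
\]
\end{lemma}

\begin{proof}
Let $G=|\Phi|\,u\otimes u$ on $V_0$ and $G=0$ elsewhere. Then $|G|=|\Phi|$, and \eqref{eq:polar} gives $D(G)\le2D(\Phi)\le2\gamma k$. Project each coordinate of $G$ onto the first $\min(m,|V|)$ eigenvectors, and call the result $G_1$. The remaining eigenvalues are at least $\gamma/\theta'$, so $\|G-G_1\|^2\le2\theta'k$. The values of $G_1$ lie in the span $\mathcal W$ of its at most $m$ coefficient tensors.
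\end{proof}

The next lemma is the main step.

\begin{lemma}\label{lem:piece}
Every $U\subset V_0$ with $\pi(U)\ge(2\theta'+\eps)k$ contains a nonempty set $B$ with
\[
\pi(B)\le M,\qquad q(B,U\setminus B)\le\eps\,\pi(B).
\]
\end{lemma}

\begin{proof}
In this proof, norms and traces refer to $\ell^2(U,\pi)$. Put $s_z(x)=\langle u(x),u(z)\rangle^2$ and
\[
(Sf)(x)=\sum_{z\in U}s_z(x)f(z)\pi(z),\qquad (\Delta f)(x)=\frac1{2\pi(x)}\sum_{y\in U}q(x,y)\big(f(x)-f(y)\big).
\]
The operator $Q=I-\Delta$ is a lazy random walk confined to $U$. It is self-adjoint, preserves nonnegativity and $\pi$-integrals, and has spectrum in $[0,1]$.

The operator $S$ is the Gram operator of the tensors $u(x)\otimes u(x)$. Its nonzero eigenvalues are therefore those of $\sum_{x\in U}\pi(x)(u\otimes u)(x)(u\otimes u)(x)^{\top}$. By Lemma \ref{lem:square}, the compression of this matrix to $\mathcal W$ has trace at least $\pi(U)-2\theta'k\ge\eps k$. Hence the $m$ largest eigenvalues of $S$ sum to at least $\eps k$. Let $S_1$ be the spectral part of $S$ with eigenvalues at least $a=\eps k/(2m)$. Then $\tr S_1\ge\eps k/2$.

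Since $S$ is the sum of the rank-one operators $f\mapsto\langle f,u_iu_j\rangle u_iu_j$, \eqref{eq:polar} and \eqref{eq:angular} give
\[
\tr(S\Delta)=\frac14\sum_{x,y\in U}q(x,y)\,|u(x)\otimes u(x)-u(y)\otimes u(y)|^2\le\gamma k .
\]
Let $r=\lceil4\eps^{-2}\log M\rceil$, so that $2r\gamma\le\eps/4$. The operators $S^2-aS_1$, $S-S_1$ and $2r\Delta-(I-Q^{2r})$ are positive semidefinite. Consequently
\[
\sum_{z\in U}\pi(z)\|Q^rs_z\|^2=\tr(S^2Q^{2r})\ge a\tr(S_1Q^{2r})\ge a\big(\tr S_1-2r\tr(S\Delta)\big)\ge\frac{a\eps k}4=\frac{4k}M .
\]
As $\pi(U)\le k$, there is a $z$ for which $g=Q^rs_z$ satisfies $\|g\|^2\ge4/M$. We have $0\le s_z\le1$, and $\sum_Us_z\pi\le1$ by \eqref{eq:iso}. So $\|s_z\|^2\le1$, $g\ge0$ and $\sum_Ug\pi\le1$.

The sequence $Z_j=\langle s_z,Q^js_z\rangle$ is log-convex. Therefore $Z_{2r+1}/Z_{2r}\ge(Z_{2r}/Z_0)^{1/(2r)}\ge M^{-1/(2r)}$, and
\[
\langle g,\Delta g\rangle=Z_{2r}-Z_{2r+1}\le\frac{\log M}{2r}\|g\|^2\le\frac{\eps^2}8\|g\|^2 .
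\]
Let $g'=(g-1/M)_+$. Its support has mass at most $M$, and
\[
\|g'\|^2\ge\|g\|^2-\frac2M\sum_Ug\pi\ge\frac12\|g\|^2 .
\]
In the network $(U,\pi,q,0)$, the energy of $g'$ is $2\langle g',\Delta g'\rangle\le2\langle g,\Delta g\rangle\le\frac{\eps^2}2\|g'\|^2$. Lemma \ref{lem:sweep}, applied in this network, gives $B$.
\end{proof}

Starting from $U=V_0$, remove sets given by Lemma \ref{lem:piece} for as long as it applies. Call the removed sets \emph{pieces}. Each has mass at most $M$, and the remainder has mass less than $(2\theta'+\eps)k$. A separated unordered pair is counted in $q(B,U\setminus B)$ when its first point is removed. So the separated pairs have total $q$-weight at most $\eps k$.

\begin{lemma}\label{lem:hash}
The pieces can be partitioned into cells so that the newly separated pairs have $q$-weight at most $2\eps k$, and the cells of mass greater than $1+3\eps$ have total mass at most $2\eps k$.
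\end{lemma}

\begin{proof}
Let $\ell=\lceil16\eps^{-1}\log(M/\eps^2)\rceil$, so that $\ell\gamma\le\eps^2$. Let $\Gamma$ be an $\ell\times k$ matrix of independent standard Gaussians, and let $p_x$ be the normal density with mean $\Gamma u(x)$ and identity covariance. Take an independent Poisson process of points $(z,y,t)\in\mathbb R^\ell\times(0,\infty)^2$ with unit intensity. Label $x$ by the point with least $t$ among those with $y<p_x(z)$, and partition each piece according to the labels.

Given $\Gamma$, two points $x,x'$ share a label with probability $(1-T)/(1+T)$, where $T$ is the total variation distance between $p_x$ and $p_{x'}$. With $\zeta=|\Gamma(u(x)-u(x'))|$ we have $T\le\zeta/2$ and $1-T\le\int\sqrt{p_xp_{x'}}=e^{-\zeta^2/8}$. Averaging over $\Gamma$,
\begin{equation}\label{eq:hash}
\mathbb P(\text{different labels})\le\sqrt\ell\,|u(x)-u(x')|,\qquad \mathbb P(\text{same label})\le\Big(1+\tfrac14|u(x)-u(x')|^2\Big)^{-\ell/2}.
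\end{equation}
By the first bound, Cauchy--Schwarz and \eqref{eq:angular}, the expected weight of newly separated pairs is at most $\sqrt{\ell\gamma}\,k\le\eps k$.

Fix $x$ in a piece. If $|u(x)-u(x')|^2\le\eps$, then $\langle u(x),u(x')\rangle^2\ge1-\eps$. By \eqref{eq:iso}, such points $x'$ have total mass at most $1+2\eps$. Any other $x'$ shares the label of $x$ with probability at most $e^{-\eps\ell/16}\le\eps^2/M$. These other points therefore contribute expected mass at most $\eps^2$ to the cell of $x$. By Markov's inequality, that cell has mass greater than $1+3\eps$ with probability at most $\eps$.

The expected total mass of such cells is thus at most $\eps k$. For some outcome, the two quantities in the lemma sum to at most $2\eps k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For each cell $J$ put $f_J=|\Phi|\one_J$, so that $\|f_J\|^2=\pi(J)$ in $\ell^2(V,\nu)$. Consider $\sum_J|f_J(x)-f_J(y)|^2$ for a pair $x,y\in V$. If the two points lie in the same cell, or neither lies in a cell, it is at most $|\Phi(x)-\Phi(y)|^2$. Otherwise it is at most
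\[
|\Phi(x)|^2+|\Phi(y)|^2\le3\min\{|\Phi(x)|^2,|\Phi(y)|^2\}+2|\Phi(x)-\Phi(y)|^2 .
\]
The minimum vanishes unless both points lie in $V_0$, and the separated pairs in $V_0$ have $q$-weight at most $3\eps k$. Hence
\[
\sum_JD(f_J)\le2D(\Phi)+9\eps k\le11\eps k .
\]
The cells with $D(f_J)>\pi(J)/128$ therefore have total mass at most $1408\eps k$. Discard them, together with the cells of mass greater than $1+3\eps$. The surviving cells have total mass at least $(1-2\theta'-1411\eps)k$. Since $\gamma\le\eps$, their number is at least
\[
(1-2\theta'-1414\eps)k\ge(1-2\theta-\delta)k .
\]
By Lemma \ref{lem:sweep} applied to $f_J$, each surviving cell contains a nonempty set $A$ with $\partial A\le\nu(A)/8$.
\end{proof}

\begin{remark}
One can omit Lemmas \ref{lem:square} and \ref{lem:piece}, set $M=k$, and treat $V_0$ as a single piece with no remainder. The rest of the proof is unchanged, and it gives the bound of \cite{LOT} in our setting:
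\begin{equation}\label{eq:logk}
\mu_k\ge\lambda\quad\Longrightarrow\quad\Pi\big(c\lambda/\log(2k)\big)\ge k/2 .
\end{equation}
\end{remark}

\section{Proof of Theorem \ref{thm:gap}}

Put $\alpha=10^{-2}$, $\eta=10^{-12}$, $C=\eta^{-2}$ and $\tau=\eta\lambda$. The network of Lemma \ref{lem:disc} has $\gamma_k\le\eta$, and $\gamma_j\ge1-\eta$ for $j>k$. Write its energy as $D(f)=\langle f,(I-P)f\rangle$. Then $P$ has nonnegative entries and spectrum in $[0,\eta]\cup[1-\eta,1]$. We use the elementary facts
\[
\partial A\le\nu(A),\qquad\partial(A\setminus B)\le\partial A+\partial B,\qquad \partial S+\partial(A\setminus S)=\partial A+2w(S,A\setminus S)\quad(S\subset A).
\]

Choose sets $A_1,A_2,\dots$ as follows. With $R_j=V\setminus(A_1\cup\dots\cup A_j)$, let $A_{j+1}$ have least measure among the nonempty sets $A\subset R_j$ with $\partial A\le\alpha\nu(A)$. Stop when there is no such set.

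\begin{lemma}\label{lem:inner}
If $S\subset A_i$ and $\nu(S)\le\nu(A_i)/2$, then $w(S,A_i\setminus S)\ge\frac\alpha2\nu(S)$.
\end{lemma}

\begin{proof}
Assume the claim for $A_1,\dots,A_j$. Let $A=A_{j+1}$, and let $S\subset A$ be nonempty with $\nu(S)\le\nu(A)/2$. We first show that $\partial S>2\alpha\nu(S)$.

Suppose not, and let $f=P\one_S\ge0$. The location of the spectrum gives
\[
D(f)\le\eta\nu(S),\qquad\|f\|^2\le\nu(S),\qquad\|f-\one_S\|^2\le\partial S\le2\alpha\nu(S).
\]
Apply Lemma \ref{lem:sweep} to the levels $s\in[\frac19,\frac49]$. Some $S_1=\{f^2>s\}$ then satisfies
\[
\partial S_1\le5\sqrt\eta\,\nu(S),\qquad \nu(S_1\triangle S)\le9\|f-\one_S\|^2\le18\alpha\nu(S).
\]
For $i\le j$, let $T_i$ be whichever of $A_i\cap S_1$ and $A_i\setminus S_1$ has smaller measure. By the induction hypothesis, $\sum_i\nu(T_i)\le\frac2\alpha\partial S_1$. If $T_i=A_i\cap S_1$, then $\partial(A_i\cap S_1)\le\nu(T_i)$. Otherwise
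\[
\partial(A_i\cap S_1)\le\partial A_i+\nu(T_i)\le2\alpha\nu(A_i\cap S_1)+\nu(T_i).
\]
The sets $A_i\cap S_1$ are disjoint subsets of $S_1\setminus S$. So $S'=S_1\cap R_j$ satisfies
\[
\partial S'\le\partial S_1+\sum_{i\le j}\partial(A_i\cap S_1)\le\Big(\big(1+\tfrac2\alpha\big)5\sqrt\eta+36\alpha^2\Big)\nu(S)\le\frac\alpha2\nu(S).
\]
Also $S'\triangle S\subset S_1\triangle S$, so $0.82\,\nu(S)\le\nu(S')\le1.18\,\nu(S)<\nu(A)$. Thus $\partial S'\le\alpha\nu(S')$, contradicting the choice of $A$.

The choice of $A$ also gives $\partial(A\setminus S)>\alpha\nu(A\setminus S)$. Hence
\[
2w(S,A\setminus S)=\partial S+\partial(A\setminus S)-\partial A>\alpha\nu(S).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
Suppose the construction stops after $j<k$ sets. The span of the first $k$ eigenvectors contains a unit vector $g$ with mean zero on each $A_i$, and $D(g)\le\eta$.

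In the network $(A_i,\nu,w,0)$, apply Lemma \ref{lem:sweep} to the positive and negative parts of $g$ minus a median. Their supports have at most half the measure of $A_i$, so Lemma \ref{lem:inner} gives
\[
\frac{\alpha^2}8\sum_{x\in A_i}g(x)^2\nu(x)\le\frac12\sum_{x,y\in A_i}w(x,y)\big(g(x)-g(y)\big)^2 .
\]
Here we used that subtracting a constant cannot reduce the norm of a function with mean zero. Summing over $i$ gives $\|g\one_{V\setminus R_j}\|^2\le8\eta/\alpha^2\le10^{-7}$. Therefore $f=|g|\one_{R_j}$ has $\|f\|^2\ge\frac12$ and
\[
D(f)\le2D(g)+2\|g\one_{V\setminus R_j}\|^2\le10^{-6}.
\]
By Lemma \ref{lem:sweep}, $R_j$ contains a nonempty set $A$ with $\partial A\le\alpha\nu(A)$, a contradiction.

So at least $k$ sets are chosen. Lemma \ref{lem:lift} gives $\Pi(\lambda/C)\ge\Pi(\tau/4)\ge k$, together with disjointly supported potentials $h_1,\dots,h_k$.

For the second assertion put $\mu=\mu_{k+1}$ and $\beta=8\mu/\tau\le8\eta$. Then
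\begin{equation}\label{eq:beta}
2\mu\,\E(h_i)\le\beta\,\nu\{h_i=1\}\le\beta\|h_i\|^2 .
\end{equation}
Let $B_i=\{h_i\ge\frac12\}$ and $\varphi_i=\min(h_i,1-h_i)=|h_i-\one_{B_i}|$. We claim that
\begin{equation}\label{eq:flat}
\|\varphi_i\|\le4\sqrt{\beta\nu(B_i)} .
\end{equation}
Assume $\varphi_i\ne0$. Since $\varphi_i$ vanishes where $h_i\in\{0,1\}$, the functions $h_1,\dots,h_k,\varphi_i$ are linearly independent. Their span therefore contains some $f\ne0$ with $\|f\|^2\le\mu\E(f)$. Write $f=\psi+\sum_{l\ne i}c_lh_l$ with $\psi=ah_i+b\varphi_i$. Lemma \ref{lem:easy} and \eqref{eq:beta} show that $\psi\ne0$ and $\|\psi\|^2\le2\mu\E(\psi)$.

Rescale so that $|a|+|b|=1$. Then $\E(\psi)\le\E(h_i)$, and so $\|\psi\|^2\le\beta\nu\{h_i=1\}$. As $\psi=a$ on $\{h_i=1\}$, we get $|a|\le\sqrt\beta\le\frac14$. Now \eqref{eq:flat} follows from
\[
|b|\,\|\varphi_i\|\le\|\psi\|+|a|\big(\sqrt{\nu(B_i)}+\|\varphi_i\|\big).
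\]

Finally, let $f=\sum_ic_i\one_{B_i}$ and $g=\sum_ic_ih_i$. By \eqref{eq:flat}, $\|f-g\|\le4\sqrt\beta\|f\|$. Since $\mu_k>\mu_{k+1}$, the first $k$ min--max values of $L$ are eigenvalues. The squared distance from $g$ to the span of their eigenfunctions is at most $\mu\E(g)\le\beta\|f\|^2$. So $f$ is within $5\sqrt\beta\|f\|$ of that span. The two subspaces have the same dimension, and hence their projections differ by at most $5\sqrt\beta\le C\sqrt{\mu_{k+1}/\lambda}$.
\end{proof}

\section{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary \ref{cor:cheeger}]
Normalize the total volume to $1$ and let $\nu$ be the degree measure. The graph is then a network whose energy is a Dirichlet form with $\mu_j=1/\lambda_j$. By Lemma \ref{lem:sweep}, a capacitor of level at least $s$ contains a nonempty set $A\subset F$ with $\partial A\le\sqrt{2/s}\,\nu(A)$.

If the eigenvalue in the bound is zero, the graph has at least $k$ components and $\rho(k)=0$. Otherwise, (a) is Theorem \ref{thm:main} with $2k$ in place of $k$, $\theta=\frac15$ and $\delta=\frac1{10}$, and (b) is Theorem \ref{thm:gap}.
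\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:spectrum}]
Let $p$ be a doubling exponent of $\Psi$, so that $\Psi(a\lambda)\le(2/a)^p\Psi(\lambda)$ for $a\le1$. By Lemma \ref{lem:easy}, $N\preceq\Psi$ implies $\Pi\preceq\Psi$, and $\Psi\preceq\Pi$ implies $\Psi\preceq N$.

Suppose $\Pi\preceq\Psi$. By \eqref{eq:logk}, every integer $1\le k\le N(\lambda)$ satisfies $k\preceq\lambda^{-p}\log^p(2k)$, uniformly in $k$. So $N(\lambda)$ is finite and $N(\lambda)\preceq\lambda^{-p-1/2}$.

Fix a small $\lambda$ with $N(\lambda)\ge1$, and put $t_j=4^{-j}\lambda$. The sequence $4^{-j(p+1)}N(t_j)$ tends to zero, so it attains its maximum at some $j\ge0$. For this $j$ we have $N(t_j/4)\le4^{p+1}N(t_j)$. By \eqref{eq:intro}, $N(t_j)\le4\Pi(c_pt_j)$ with $c_p\in(0,1)$ depending only on $p$. Therefore
\[
N(\lambda)\le4^{-j(p+1)}N(t_j)\preceq4^{-j(p+1)}\Psi(c_p4^{-j}\lambda)\preceq\Psi(\lambda).
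\]

Lastly, suppose $N\asymp\Psi$. Then $N(\lambda/4)/N(\lambda)$ is bounded, and \eqref{eq:intro} gives $\Psi\preceq\Pi$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rates}]
Write $\lambda=\lambda(n)$. For large $n$ it is positive, and it tends to zero. Comparing with $2\lambda$ and $\lambda/2$ shows that $\Psi(\lambda)\asymp n\phi(\lambda)$. Corollary \ref{cor:spectrum} gives $N\asymp\Psi$. Since $p<1$,
\begin{equation}\label{eq:effdim}
\mathcal N(\lambda):=\sum_j\frac{\mu_j}{\mu_j+\lambda}\le N(\lambda)+\sum_{j\ge0}2^{-j}N(2^{-j-1}\lambda)\preceq n\phi(\lambda).
\end{equation}

\emph{Upper bound.} We use a leave-one-out argument in the spirit of \cite{MR}. Take $n+1$ observations with Gram matrix $\mathbf K$, and put $H=\mathbf K(\mathbf K+n\lambda)^{-1}$. For any response vector $y$, the vector $Hy$ lists the fitted values of the unique minimizer of $\sum_i(y_i-f(X_i))^2+n\lambda\|f\|_K^2$. If $y\in[0,1]^{n+1}$, replacing $f$ by $\bar f$ does not increase this objective, so $Hy\in[0,1]^{n+1}$. Thus $H$ has nonnegative entries and row sums at most one.

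The estimator \eqref{eq:krr} computed without observation $i$ takes the value $\sum_{j\ne i}H_{ij}Y_j/(1-H_{ii})$ at $X_i$. These weights are nonnegative and sum to at most one. With $z=(f^*(X_j))_j$, the error at $X_i$ is
\[
\frac{(Hz-z)_i+\sum_{j\ne i}H_{ij}\xi_j}{1-H_{ii}} .
\]
Condition on the design, and let $b$ be the norm of the embedding $\mathcal H^\phi\hookrightarrow L^\infty(\nu)$. If $H_{ii}\le\frac12$, the mean squared error is at most $4(Hz-z)_i^2+4\sigma^2H_{ii}$, because $(H^2)_{ii}\le H_{ii}$. If $H_{ii}>\frac12$, the bound on the weights shows that it is at most $4b^2+\sigma^2\le(8b^2+2\sigma^2)H_{ii}$. By exchangeability,
\[
\mathbb E\|\hat f_\lambda-f^*\|^2\le\frac{4\,\mathbb E|Hz-z|^2+(8b^2+4\sigma^2)\,\mathbb E\tr H}{n+1}.
\]
The minimizing property of $Hz$ and Assumption \ref{as:source} give
\[
\frac{\mathbb E|Hz-z|^2}{n+1}\le\inf_{g\in\HK}\big(\|f^*-g\|^2+\lambda\|g\|_K^2\big)=\sum_j\frac{\lambda\langle f^*,e_j\rangle^2}{\mu_j+\lambda}\le\phi(\lambda).
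\]
The quantity $\tr H$ is a concave function of the empirical covariance operator, so Jensen's inequality gives $\mathbb E\tr H\le\mathcal N(n\lambda/(n+1))\le2\mathcal N(\lambda)$. By \eqref{eq:effdim}, the risk is $\preceq\phi(\lambda)$.

\emph{Lower bound.} Let $k=N(\lambda)\asymp n\phi(\lambda)$ and $a^2=\min\{\sigma^2/n,\phi(\lambda)/k\}$. For $\omega\in\{0,1\}^k$, the function $a\sum_{j\le k}\omega_je_j$ lies in the unit ball of $\mathcal H^\phi$. Under Gaussian noise of variance $\sigma^2$, changing one coordinate of $\omega$ gives a Kullback--Leibler divergence of $na^2/(2\sigma^2)\le\frac12$. Assouad's lemma \cite[Theorem 2.12]{Tsy} bounds the minimax risk below by $ka^2/16\asymp\phi(\lambda)$.
\end{proof}

\section{Auxiliary Results}

The first lemma is the usual rounding step in Cheeger's inequality. In the others, Assumption \ref{as:dir} is in force.

\begin{lemma}\label{lem:sweep}
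For a nonzero function $f\ge0$ on a network,
\[
\int_0^\infty\partial\{f^2>s\}\,ds\le\sqrt{2D(f)}\,\|f\| .
\]
Hence some nonempty $A\subset\{f>0\}$ satisfies $\partial A\le\nu(A)\sqrt{2D(f)}/\|f\|$.
\end{lemma}

\begin{proof}
The integral equals $\frac12\sum w(x,y)|f(x)^2-f(y)^2|+\sum\kappa f^2$. By Cauchy--Schwarz, its square is at most $D(f)$ times
\[
\frac12\sum w(x,y)\big(f(x)+f(y)\big)^2+\sum\kappa f^2\le2\|f\|^2 .
\]
The second claim follows from $\int_0^\infty\nu\{f^2>s\}\,ds=\|f\|^2$.
\end{proof}

\begin{lemma}\label{lem:disc}
Let $\mu_k\ge\lambda>0$ and $\tau>0$. There is a finite partition $V$ of $\X$ into sets of positive measure such that $D_\tau$, restricted to functions constant on these sets, is the energy of a network. Its eigenvalues $\gamma_1\le\gamma_2\le\cdots$ satisfy $\gamma_k\le\tau/\lambda$ and $\tau/(\tau+\mu_j)\le\gamma_j\le1$.
\end{lemma}

\begin{proof}
For any finite partition, the restriction of $D_\tau$ is the network energy with
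\[
w(x,y)=\langle\one_x,P_\tau\one_y\rangle\ge0,\qquad\kappa(x)=\langle\one_x,1-P_\tau1\rangle\ge0 .
\]
By the spectral theorem, the $j$th min--max value of $D_\tau$ on $L^2(\nu)$ is $\tau/(\tau+\mu_j)$. Restriction to a subspace can only increase it, and $D_\tau(f)\le\|f\|^2$.

For $j=k$ this value is strictly less than $\tau/\lambda$. So $D_\tau(f)<(\tau/\lambda)\|f\|^2$ for all nonzero $f$ in some $k$-dimensional space. As $D_\tau$ is bounded, we may take this space to consist of simple functions. Let $V$ be the partition they generate, with null sets absorbed into another member.
\end{proof}

\begin{lemma}\label{lem:lift}
Let $A_1,\dots,A_j$ be disjoint sets of positive measure with $D_\tau(\one_{A_i})\le\nu(A_i)/8$. Then there are disjointly supported $h_1,\dots,h_j\in\mathcal F$ with
\[
0\le h_i\le1,\qquad\nu\{h_i=1\}>0,\qquad\E(h_i)\le\frac4\tau\,\nu\{h_i=1\}.
\]
In particular $\Pi(\tau/4)\ge j$.
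\end{lemma}

\begin{proof}
Let $g_i=P_\tau\one_{A_i}$ and $h_i=\min\{1,(4g_i-2)_+\}$. Since $g_i\ge0$ and $\sum_ig_i\le1$, the sets $\{g_i>\frac12\}$ are disjoint. We have $\int_{A_i}(1-g_i)\,d\nu=D_\tau(\one_{A_i})$, so Markov's inequality gives $\nu\{h_i=1\}\ge\nu(A_i)/2$. Finally,
\[
\tau\E(g_i)=\langle\one_{A_i},P_\tau(I-P_\tau)\one_{A_i}\rangle\le\nu(A_i)/8,
\]
and $\E(h_i)\le16\,\E(g_i)$.
\end{proof}

\begin{lemma}\label{lem:easy}
If $f_1,\dots,f_j\in\mathcal F$ have disjoint supports, then $\E(\sum_if_i)\le2\sum_i\E(f_i)$. Consequently $\Pi(2\lambda)\le N(\lambda)$.
\end{lemma}

\begin{proof}
On a network the inequality holds because a pair of points meets at most two of the supports. It therefore holds for $D_\tau$ on simple functions, then on $L^2(\nu)$ by approximation, and then for $\E$ on letting $\tau\to0$. For the second claim, apply it to the span of nearly optimal potentials of the capacitors.
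\end{proof}

\begin{remark}\label{rem:pointwise}
For a Markov kernel, represent $g_i$ in Lemma \ref{lem:lift} by the unique minimizer in $\HK$ of $\|\one_{A_i}-g\|^2+\tau\|g\|_K^2$. The Markov property and linearity give $g_i\ge0$ and $\sum_ig_i\le1$ at every point. So the capacitors $(\{g_i\ge\frac34\},\{g_i>\frac12\})$ also have level at least $\tau/4$ for the pointwise capacity. That capacity is at least the one defined almost everywhere, so Lemma \ref{lem:easy} holds for it too.
\end{remark}

\end{document}
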